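# The total rank needed by modified Newton approaches in interior-point methods for convex quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modified Newton interior-point method replaces the Jacobian by a matrix that is maintained through low-rank updates. We ask how much rank must be spent in total to keep this matrix accurate along the barrier trajectory of a given convex quadratic program with $m$ inequality constraints. The answer is governed by the two endpoints. We prove that the absolute value of the determinant of the unreduced Jacobian never increases as the barrier parameter decreases. If $\Phi$ is the decrease of its logarithm, then the least total rank, including $m$ for the first factorization, lies between $(m+\Phi)/4$ and $m+\mathcal O(\Phi\log^2m)$. The factor $\log^2m$ cannot be improved, even for linear programs. The upper bound is attained by a short-step method with a single factorization. Updates that preserve the nonzero pattern of the Jacobian cost an additional factor whose worst-case order is exactly $m$.

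## 1 Introduction

We study convex quadratic programs

$$\text{minimize }\ \tfrac12x^THx+c^Tx\quad\text{subject to }\ Ax\ge b,\tag{IQP}$$

with $A\in\mathbb R^{m\times n}$. A primal-dual interior-point method follows the solutions $z^\mu$ of a nonlinear system $F_\mu(z)=0$ as $\mu$ decreases from $\mu_0$ to $\mu_K$. Ek and Forsgren [6] replace its Jacobian $F'(z^k)$ by $B^k=B^{k-1}+U^k$, where $U^k$ is the best approximation of $F'(z^k)-B^{k-1}$ of a prescribed rank $r^k$. These updates preserve the nonzero pattern. They give local convergence if every $r^k$ is large enough to make the relative error of $B^k$ small. Our question is how large $\sum_kr^k$ then has to be on a given problem, and how much of it is the price of preserving the pattern.

The classical upper bound comes from Karmarkar's partial updating [10]. It uses $\mathcal O(m\log(\mu_0/\mu_K))$ rank-one changes in short-step methods for linear programs [9], convex quadratic programs [16] and monotone complementarity problems [12]. Later work lowers the cost by sampling [14] or batching [4, 15]. These are worst-case bounds, and they grow with $\log(\mu_0/\mu_K)$ on every problem. Low-rank corrections of preconditioners are studied in [1]. Gondzio and Sobral apply Broyden updates to the unreduced Jacobian [7], and prove polynomial complexity when every second step is a Newton step [8].

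We show that the total rank is determined on each individual problem, up to a factor $\mathcal O(\log^2m)$, by

$$\Phi=\log\frac{|\det F'(z^{\mu_0})|}{|\det F'(z^{\mu_K})|}.$$

Our method never exceeds the order of the classical bound. It is also within a constant factor of the best sequence of updates chosen in hindsight, when that sequence must meet a tolerance sixteen times smaller. Asymptotically it spends rank $\Theta(d)$ per digit of accuracy, where $d$ is the nullity of the limiting Jacobian. To our knowledge, neither the monotonicity of the determinant nor this characterization has been observed before.

Several tools are borrowed. The correction is Broyden's second update [2], applied along a greedily chosen direction in the spirit of [17]. Measuring its progress in the Frobenius norm goes back to [3]. Logarithms of determinants are used in [5] to count updates of an increasing semidefinite matrix. Our upper bound uses Young's point-removal argument [19], and the matching example is modeled on Menshov's example for orthogonal series, see [11].

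Section 2 sets up the framework. Section 3 contains the determinant inequality, the method and the bounds. Section 4 concerns implementation, Section 5 gives the examples that show sharpness, and Section 6 concludes. The longest proof is in the Appendix.

### 1.1 Notation

The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the 2-norm, the Frobenius norm and the nuclear norm, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. The product $u\cdot v$, quotients and square roots of vectors are taken componentwise. The vector of ones is $e$, and $e_i$ is the $i$th unit vector. The letter $C$ denotes positive constants that depend only on the tolerance $\eta$ introduced below.

## 2 Background

For $z=(x,\lambda,s)$, $S=\operatorname{diag}(s)$ and $\Lambda=\operatorname{diag}(\lambda)$, let

$$F_\mu(z)=\begin{pmatrix}Hx+c-A^T\lambda\\ Ax-s-b\\ \Lambda Se-\mu e\end{pmatrix},\qquad F'(z)=\begin{pmatrix}H&-A^T&0\\ A&0&-I\\ 0&S&\Lambda\end{pmatrix}.$$

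We call $z$ *strictly feasible* if $\lambda,s>0$ and the first two blocks of $F_\mu(z)$ vanish. The following is assumed throughout.

**Assumption 1.** We have $m\ge2$, $H=H^T\succeq0$ and $H+A^TA\succ0$, and a strictly feasible vector exists.

It is standard that $F_\mu(z)=0$ then has a unique strictly feasible solution $z^\mu$ for each $\mu>0$. For $\lambda,s>0$, block elimination gives

$$|\det F'(z)|=\det(H+A^TS^{-1}\Lambda A)\prod_is_i>0.\tag{1}$$

Let $\mathcal N$ be the null space of the first two block rows of $F'$. It has dimension $m$ and contains all differences of strictly feasible vectors. Its elements satisfy

$$\Delta\lambda^T\Delta s=\Delta x^TH\Delta x\ge0.\tag{2}$$

Let the columns of $Z$, with block rows $Z_x,Z_\lambda,Z_s$, be an orthonormal basis of $\mathcal N$. Put $T(z)=SZ_\lambda+\Lambda Z_s$.

**Definition 1 (Neighborhood).** The set $\mathcal B(\mu,\gamma)$ consists of the strictly feasible $z$ with $\|F_\mu(z)\|\le\gamma\mu$.

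**Definition 2 (Modified Jacobian).** A modified Jacobian is a nonsingular matrix $B$ whose first two block rows are those of $F'$. It is *structured* if $B=F'(\bar z)$ for some $\bar z$. We write $\hat B$ for the product of its third block row with $Z$. Its *relative error* at $z$ is

$$E(z,B)=I-T(z)\hat B^{-1}.$$

Every nonsingular $m\times m$ matrix $M$ occurs as $\hat B$, with third block row $MZ^T$. Completing $Z$ to an orthogonal matrix shows that $\det B/\det\hat B$ does not depend on $B$.

If $z$ is strictly feasible, $F_\mu(z)=(0,0,f)$ and $B\Delta z=-F_\mu(z)$, then $\Delta z=-Z\hat B^{-1}f$ and

$$F'(z)\Delta z+F_\mu(z)=(0,0,E(z,B)f).\tag{3}$$

Thus $\|E(z,B)\|$ is the inexact Newton quantity considered in [6, Section 3.2], restricted to feasible iterates. The definition also gives

$$\|(B-F'(z))p\|\le\|E(z,B)\|\,\|Bp\|\qquad(p\in\mathcal N),\tag{4}$$

$$E(z',B)=E(z,B)+\big(I-T(z')T(z)^{-1}\big)\big(I-E(z,B)\big).\tag{5}$$

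We fix a tolerance $0<\eta\le1/10$ and put

$$\beta=\eta/100,\qquad \sigma=1-\beta/\sqrt m,\qquad \mu_k=\sigma^k\mu_0\quad(k=0,\dots,K).$$

In particular, $K\le\beta^{-1}\sqrt m\log(\mu_0/\mu_K)$.

**Definition 3 (Least total rank).** The number $R^*(\tau)$ is the minimum of

$$m+\sum_{k=1}^K\operatorname{rank}(B^k-B^{k-1})$$

over all modified Jacobians with $\|E(z^{\mu_k},B^k)\|\le\tau$ for $k=0,\dots,K$. The minimum over structured ones is $R^*_{\rm str}(\tau)$.

The first lemma compares an arbitrary Jacobian with one on the trajectory.

**Lemma 1.** *For each $\mu>0$ there is a matrix $\Gamma$ with $\|\Gamma\|\le1$ such that, for every $z$, with $u=\lambda/\lambda^\mu$ and $v=s/s^\mu$,*

$$J:=T(z)T(z^\mu)^{-1}=\tfrac12\operatorname{diag}(u+v)+\tfrac12\operatorname{diag}(v-u)\,\Gamma .$$

*Row $i$ of $J$ has norm at most $\max\{|u_i|,|v_i|\}$, and $\|J\|\le2\max_i\max\{|u_i|,|v_i|\}$. The same bounds hold for $J-I$, with $u-e$ and $v-e$ in place of $u$ and $v$.*

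*Proof.* Let $P=S^\mu Z_\lambda T(z^\mu)^{-1}$ and $Q=\Lambda^\mu Z_sT(z^\mu)^{-1}$. Then $P+Q=I$ and $J=\operatorname{diag}(v)P+\operatorname{diag}(u)Q$. Since $S^\mu\Lambda^\mu=\mu I$, (2) gives $(Pw)^TQw\ge0$ for all $w$. Hence $\Gamma=P-Q$ satisfies $\|\Gamma w\|^2=\|w\|^2-4(Pw)^TQw\le\|w\|^2$. The bounds follow from the triangle inequality. ∎

The next two lemmas are routine short-step estimates.

**Lemma 2.** *If $z\in\mathcal B(\mu,\gamma)$ with $\gamma\le1/20$, then $T(z)T(z^\mu)^{-1}$ and its inverse are within $4\gamma$ of $I$ in the Frobenius norm.*

*Proof.* In the notation of Lemma 1, $\|u\cdot v-e\|\le\gamma$, and (2) gives

$$0\le(u-e)^T(v-e)=\|\sqrt{u\cdot v}-e\|^2-\|\sqrt u-\sqrt v\|^2.$$

Hence $\|\sqrt u-\sqrt v\|\le\|\sqrt{u\cdot v}-e\|\le\gamma$, and $\sqrt{u_i}\le(1+\gamma)^{1/4}+\gamma\le1.1$. From $u-e=\sqrt u\cdot(\sqrt u-\sqrt v)+\sqrt{u\cdot v}-e$ we get $\|u-e\|\le2.1\gamma$, and likewise for $v$. The row bounds give $\|J-I\|_F\le3\gamma$, so $\|J^{-1}-I\|_F\le3\gamma/(1-3\gamma)\le4\gamma$. ∎

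If $z\in\mathcal B(\mu_{k-1},\beta)$, then $\|F_{\mu_k}(z)\|\le2\beta\mu_{k-1}\le3\beta\mu_k$. For $z'\in\mathcal B(\mu_k,\beta)$, two applications of Lemma 2 therefore give

$$\|T(z')T(z)^{-1}-I\|_F\le17\beta,\qquad\|T(z)T(z')^{-1}-I\|_F\le17\beta.\tag{6}$$

**Lemma 3.** *If $z\in\mathcal B(\mu_{k-1},\beta)$, $\|E(z,B)\|\le\eta$ and $B\Delta z=-F_{\mu_k}(z)$, then $z+\Delta z\in\mathcal B(\mu_k,\beta)$.*

*Proof.* Write $\mu=\mu_{k-1}$ and $F_{\mu_k}(z)=(0,0,f)$, so that $\|f\|\le2\beta\mu$. By (3), $g=S\Delta\lambda+\Lambda\Delta s$ has norm at most $2.2\beta\mu$. By (2),

$$\sum_i\lambda_is_i\Big[\Big(\frac{\Delta\lambda_i}{\lambda_i}\Big)^2+\Big(\frac{\Delta s_i}{s_i}\Big)^2\Big]\le\sum_i\frac{g_i^2}{\lambda_is_i}\le5\beta^2\mu.$$

Thus the step preserves positivity, and $\|\Delta\lambda\cdot\Delta s\|\le2.5\beta^2\mu$. The new residual $E(z,B)f+\Delta\lambda\cdot\Delta s$ has norm at most $(0.2+2.5\beta)\beta\mu\le\beta\mu_k$. ∎

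## 3 The determinant as a measure of total rank

For $0<\mu'\le\mu$, define

$$\Phi(\mu,\mu')=\log\frac{|\det F'(z^\mu)|}{|\det F'(z^{\mu'})|},\qquad\Phi=\Phi(\mu_0,\mu_K).$$

This quantity is additive over adjacent intervals. The next theorem shows that it is nonnegative and that it controls the whole relative change of the Jacobian, however long the interval is.

**Theorem 1.** *Let $0<\theta<1$, $J=T(z^{\theta\mu})T(z^\mu)^{-1}$ and $\phi=\Phi(\mu,\theta\mu)=-\log|\det J|$. Then:*

*(a) $0\le\phi\le m\log(1/\theta)$;*

*(b) $I-J=G+L$, where $\|G\|\le3$, $\|G\|_F^2\le12\phi$ and $\operatorname{rank}L\le4\phi$;*

*(c) $\|J\|\le4m$ and $\|J^{-1}\|\le4m/\theta$.*

*Proof.* Apply Lemma 1 to $z=z^{\theta\mu}$. Then $u_iv_i=\theta$. Let $t_i=\max\{u_i,v_i\}$ and $\psi(t)=t-1-\log t\ge0$. By (2),

$$0\ge-(u-e)^T(v-e)=\sum_i\Big(t_i+\frac\theta{t_i}-1-\theta\Big)=\sum_i\big[\psi(t_i)+\theta\psi(1/t_i)+(1-\theta)\log t_i\big].$$

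Consequently

$$t_i\le2m,\qquad-\sum_i\log t_i\ge\sum_i\psi(t_i).\tag{7}$$

Put $\gamma_i=|u_i-v_i|/(2t_i)\le1/2$. Let $\tilde\Gamma$ be $\Gamma$ with row $i$ negated whenever $v_i<u_i$. Lemma 1 then reads

$$J=\operatorname{diag}(t)(I-W),\qquad W=\operatorname{diag}(\gamma)(I-\tilde\Gamma),\qquad\|W\|\le1.$$

If $g_i^T$ is row $i$ of $\tilde\Gamma$, the squared norm of row $i$ of $I-W$ is

$$\|(1-\gamma_i)e_i+\gamma_ig_i\|^2=1-\gamma_i+\gamma_i\|g_i\|^2-\gamma_i(1-\gamma_i)\|e_i-g_i\|^2\le1-\gamma_i^2\|e_i-g_i\|^2.$$

The subtracted term on the right is the squared norm of row $i$ of $W$. Hadamard's inequality and (7) give

$$\phi\ge\sum_i\psi(t_i)+\tfrac12\|W\|_F^2\ge0.\tag{8}$$

Lemma 1 applied at $\theta\mu$ shows that row $i$ of $J^{-1}$ has norm at most $\max\{1/u_i,1/v_i\}=t_i/\theta$. Hadamard's inequality and $\sum_i\log t_i\le0$ complete (a). Part (c) follows from Lemma 1 and $t_i\le2m$.

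For (b), split $I-J=\operatorname{diag}(e-t)+\operatorname{diag}(t)W$ by rows. Put those with $t_i>2$ in $L$ and the others in $G$. Then $\|G\|\le3$. Since $\psi(t)>1/4$ for $t>2$, (8) gives $\operatorname{rank}L\le4\phi$. For $t\le2$ we have $\psi(t)\ge(t-1)^2/4$. By the Cauchy–Schwarz inequality and (8),

$$\|G\|_F\le2\Big(\sum_i\psi(t_i)\Big)^{1/2}+2\|W\|_F\le\sqrt{12\phi}.\qquad∎$$

We need part (b) also for points near the trajectory.

**Lemma 4.** *Let $\mu'<\mu$, $z\in\mathcal B(\mu,\beta)$, $z'\in\mathcal B(\mu',\beta)$ and $\phi=\Phi(\mu,\mu')$. Then*

$$I-T(z')T(z)^{-1}=G+L,\qquad\|G\|\le4,\quad\|G\|_F\le4\sqrt\phi+9\beta,\quad\operatorname{rank}L\le4\phi.$$

*If some $B$ has $\|E(z,B)\|\le\eta/2$ and $\|E(z',B)\|>0.9\eta$, then $\phi\ge\eta^2/200$.*

*Proof.* By Lemma 2 and Theorem 1, $T(z')T(z)^{-1}=(I+D')(I-G_0-L_0)(I+D)$, with $\|D\|_F,\|D'\|_F\le4\beta$ and $G_0,L_0$ as in Theorem 1(b). Take

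$$L=(I+D')L_0(I+D),\qquad G=(I+D')G_0(I+D)-D-D'-D'D.$$

For the last claim we may assume $\phi<1/4$, so that $L=0$. Then (5) gives $0.4\eta\le1.05(4\sqrt\phi+0.09\eta)$, which implies the claim. ∎

### 3.1 A lower bound

An update between two accurate matrices can change the determinant only by a constant factor per unit of rank.

**Proposition 1.** *For $\tau\le1/2$, it holds that $R^*(\tau)\ge(m+\Phi)/4$.*

*Proof.* Take a sequence as in Definition 3, with update ranks $r^k$. Let $T_k=T(z^{\mu_k})$ and $X_k=T_k(\hat B^k)^{-1}$, so that $\|X_k\|,\|X_k^{-1}\|\le2$. By (6), the matrix

$$\hat B^{k-1}(\hat B^k)^{-1}=X_{k-1}^{-1}\,T_{k-1}T_k^{-1}\,X_k$$

has norm at most $8$. At least $m-r^k$ of its eigenvalues equal one, so its determinant has modulus at most $8^{r^k}$. Therefore

$$\Phi\le\log\frac{|\det X_0|}{|\det X_K|}+\log8\sum_kr^k\le3\Big(m+\sum_kr^k\Big).\qquad∎$$

Short steps are not essential here. For any $\sigma\in(0,1)$, the same proof with Theorem 1(c) gives the lower bound $\Phi/\log(16m/\sigma)$.

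### 3.2 A modified Newton approach and its convergence

The update of [6] removes the largest singular directions of the absolute error. We remove large directions of the relative error instead. A *probe* of a matrix $E$ is any unit vector $w$ with $\|Ew\|\ge0.9\|E\|$. In the algorithm, $E$ always means $E(z^k,B)$ for the current $B$.

**Algorithm 1.** Given $z^0\in\mathcal B(\mu_0,\beta)$, let $B=B^0=F'(z^0)$. For $k=1,\dots,K$:

1. Let $z^k=z^{k-1}-B^{-1}F_{\mu_k}(z^{k-1})$, and take a probe $w$ of $E$.
2. If $\|Ew\|>0.9\eta$, repeat the following *correction* until $\|Ew\|\le0.45\eta$, taking a new probe after each one:
$$p=B^{-1}(0,0,w),\qquad y=F'(z^k)p,\qquad B^{-1}\leftarrow B^{-1}+\frac{(p-B^{-1}y)y^T}{y^Ty}.$$
3. Let $B^k=B$.

Each correction changes $B$ by rank one. Let $r$ be the total number of corrections, and let $R=m+r$.

**Lemma 5.** *Algorithm 1 is well defined, with $z^k\in\mathcal B(\mu_k,\beta)$ and $\|E(z^k,B^k)\|\le\eta$. If iteration $k$ contains a correction, then $\|E(z^k,B^k)\|\le\eta/2$. At all times $\|E\|\le1.2\eta$. Each correction replaces $E$ by $E(I-qq^T)$, for a unit vector $q$ with $\|Eq\|\ge\eta/3$, and so lowers $\|E\|_F^2$ by at least $\eta^2/9$.*

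*Proof.* We use induction on $k$. Lemma 3 gives $z^k\in\mathcal B(\mu_k,\beta)$. By (5) and (6), step 1 changes $E$ by at most $\eta/5$ in the Frobenius norm. Hence $\|E\|\le1.2\eta\le0.12$.

In a correction, $y=(0,0,(I-E)w)$. Let $q=(I-E)w/\|(I-E)w\|$. Then

$$\|Eq\|=\frac{\|(I-E)Ew\|}{\|(I-E)w\|}\ge\frac{0.88}{1.12}\cdot0.45\eta\ge\frac\eta3.$$

The matrix $F'(z^k)B^{-1}$ is block lower triangular, with diagonal blocks $I_{n+m}$ and $I-E$. The correction adds $Eqq^T$ to the last block and changes nothing else. The result is therefore a modified Jacobian with relative error $E(I-qq^T)$. This does not increase $\|E\|$, and it lowers $\|E\|_F^2$ by $\|Eq\|^2$, so step 2 terminates. The bounds on $E(z^k,B^k)$ follow from the definition of a probe. ∎

The method thus keeps the usual bound of $\mathcal O(\sqrt m\log(\mu_0/\mu_K))$ iterations. Our main result describes the rank it spends.

**Theorem 2.** *Under Assumption 1, and for every choice of probes,*

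$$\frac{m+\Phi}4\le R^*(2\eta)\le R\le m+C\min\Big\{\Phi\log^2m,\ m\log\frac{\mu_0}{\mu_K}\Big\}.\tag{9}$$

*In addition,*

$$R\le450\,R^*(\eta/16).\tag{10}$$

*Proof.* See the Appendix. ∎

### 3.3 As the barrier parameter tends to zero

We use a theorem of Stoer and Wechs [18]: the central path of a strictly feasible monotone horizontal linear complementarity problem extends to a function of $\sqrt\mu$ that is analytic at zero. By (2) it applies to $(\lambda^\mu,s^\mu)$. In particular, $F'(z^\mu)$ has a limit as $\mu\to0$.

**Corollary 1.** *Fix the problem and $\mu_0$, and let $d$ be the nullity of the limiting Jacobian. As $K\to\infty$,*

$$\frac d8\log\frac1{\mu_K}-\mathcal O(1)\le R\le Cd\log\frac1{\mu_K}+\mathcal O(1),$$

*where the $\mathcal O(1)$ terms depend on the problem, $\mu_0$ and $\eta$. If $d=0$, only finitely many corrections are ever made.*

*Proof.* Write $T_\mu=T(z^\mu)=T_*+\mathcal O(\sqrt\mu)$. The matrix $T_*$ has nullity $d$, so $|\det T_\mu|=\mathcal O(\mu^{d/2})$. The lower bound follows from (9).

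Let $\Pi$ be the orthogonal projector onto $\ker T_*$, and let $M_\mu=T_*+T_\mu\Pi$. Any two of the matrices $M_\mu$ differ by rank at most $d$. With the pseudoinverse $T_*^+$,

$$(T_\mu-M_\mu)T_\mu^{-1}=(T_\mu-T_*)\,T_*^+\,T_*T_\mu^{-1}\to0,$$

because $\|T_*T_\mu^{-1}\|\le4m$ by Theorem 1(c).

Each component of $\lambda^\mu$ and $s^\mu$ is asymptotic to a positive multiple of $\mu^\kappa$ for some $\kappa\in[0,1]$. Lemma 1 therefore gives $\|T_{\theta\mu}T_\mu^{-1}-I\|\le\eta/32+o(1)$, uniformly for $1-\eta/64\le\theta\le1$. By (5), for small $\mu$ the choice $\hat B=M_\mu$ has relative error at most $\eta/16$ on this whole range. Renewing it each time the range is left gives $R^*(\eta/16)\le Cd\log(1/\mu_K)+\mathcal O(1)$. Now apply (10). ∎

### 3.4 Structured updates

The determinant also bounds the total rank of the approach in [6].

**Proposition 2.** *Replace step 2 of Algorithm 1 by the following rule. If $\|E\|>\eta$, apply the structured update of [6, Section 3.1] with the least rank that gives a modified Jacobian with $\|E\|\le\eta/2$. Then $z^k\in\mathcal B(\mu_k,\beta)$ for all $k$, and at most $200\Phi/\eta^2$ updates are made. Consequently,*

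$$R^*_{\rm str}(2\eta)\le m+Cm\Phi\le Cm\,R^*(2\eta).$$

*Proof.* The update of rank $m$ gives $B=F'(z^k)$, so the rule is well defined. Lemma 3 gives the first claim and Lemma 4 the second. Each update has rank at most $m$. By Lemma 2 and (5), $\|E(z^{\mu_k},B^k)\|\le2\eta$. The last inequality follows from Proposition 1. ∎

## 4 Implementation

Algorithm 1 needs no singular value decomposition and only one factorization. A product with $E$ or $E^T$ costs one solve with $B$ or $B^T$ and two diagonal scalings. With $\mathcal O(\log(m/\delta))$ such products, the power method on $E^TE$ from a random start returns a probe with probability at least $1-\delta$ [13].

The algorithm takes $K+r$ probes, and $r\le9\sqrt m\,K$ by the Appendix. If $B^{-1}$ is stored explicitly, a run that succeeds with probability $1-\delta$ takes

$$\mathcal O\big((n+m)^3+(n+m)^2(K+r)\log(mK/\delta)\big)$$

operations in exact arithmetic. The corrections can instead be kept in product form beside the first factorization, as in [7]. Our results concern rank. We do not claim to improve the worst-case running times obtained with fast matrix multiplication [4], and we report no numerical experiments.

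## 5 Worst-case examples

For $H=A=I$ and $b=c=0$, we have $\Phi=\frac m2\log(\mu_0/\mu_K)$. The lower bound in (9) is then attained up to a constant. The upper bound is attained as well.

**Theorem 3.** *For arbitrarily large $m$ there are a linear program satisfying Assumption 1 and values $\mu_0$ and $K$ such that $\Phi\le Cm$ and $R^*(1/4)\ge m\log^2m/C$.*

*Proof.* We make a logarithmic peak travel through the slack variables. Each circuit will cost rank of order $m$, but will add only $\mathcal O(m/\log^2m)$ to $\Phi$ on average.

*The slack profiles.* Let $N$ be large, and put $M=N\lceil\log^2N\rceil$, $\nu=N^8$ and $m=\nu N+M+1$. Let $|i|_N$ be the distance from $i$ to $N\mathbb Z$, and define

$$h(i)=4\Big(1-\frac{\log(1+|i|_N)}{\log N}\Big)\in[0,4].$$

Let $\ell\ge1$ be an integer. Each value of $p=1+\min\{|i|_N,|i-\ell|_N\}$ occurs for at most four $i\in\{1,\dots,N\}$. Therefore

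$$\sum_{i=1}^N\big(h(i-\ell)-h(i)\big)^2\le\frac{64}{\log^2N}\sum_{p\ge1}\log^2\Big(1+\frac \ell p\Big)\le\frac{64\,\ell}{\log^2N}\int_0^\infty\log^2\Big(1+\frac1t\Big)dt,$$

and the integral is finite. The differences $h(i-\ell)-h(i)$ lie in $[-4,4]$ and sum to zero. By Taylor's theorem there is an absolute constant $C_0\ge1$ with

$$\sum_{i=1}^N\exp\big(h(i-\ell)-h(i)\big)\le N+\frac{C_0\ell}{\log^2N}.$$

Put $\alpha=2C_0/(N\log^2N)$. Define $y^j\in\mathbb R^N$ by $y^j_i=\exp(h(i-j)-\alpha j)$, for $j=0,\dots,M$. All components lie in $[1/C,C]$, and for $l<j$,

$$\sum_i\frac{y_i^j}{y_i^l}\le N\exp\big(-\alpha(j-l)/2\big)\le N-\frac2N.\tag{11}$$

*The linear program.* Let $\varepsilon\in[N^{-3}/2,N^{-3}]$ be a power of $\sigma$. Minimize $\xi$ over $(y,\xi)\in\mathbb R^{N+1}$, subject to $\nu$ copies of each bound $y_i\ge0$ and to

$$\xi\ge f_l(y):=\varepsilon^l\Big(\sum_i\frac{y_i}{y_i^l}-N+\frac1N\Big),\qquad l=0,\dots,M.\tag{12}$$

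The constraint matrix has full column rank. Let $\bar\mu_j=\varepsilon^j/\nu$, $\mu_0=\bar\mu_0$ and $\mu_K=\bar\mu_M$. Every $\bar\mu_j$ is one of the $\mu_k$.

We construct $\bar z^j\in\mathcal B(\bar\mu_j,\beta)$ with $y=y^j$ and $\xi=f_j(y^j)+\bar\mu_j$. Note that $f_j(y^j)=\varepsilon^j/N$. For $l<j$, (11) gives $f_l(y^j)\le-\varepsilon^l/N$. For $l>j$, we have $|f_l(y^j)|\le CN\varepsilon^l\le\varepsilon^j/(2N)$. Thus the slack of constraint $l\ne j$ in (12) is at least $\max\{\varepsilon^l,\varepsilon^j\}/(2N)$. Let its multiplier $\pi_l$ be $\bar\mu_j$ divided by this slack, so that

$$0<\pi_l\le\frac{2N}\nu\min\{1,\varepsilon^{j-l}\}.$$

Let $\pi_j=1-\sum_{l\ne j}\pi_l$. Give each copy of $y_i\ge0$ the multiplier $\nu^{-1}\sum_l\pi_l\varepsilon^l/y_i^l$. The resulting vector $\bar z^j$ is strictly feasible, and every complementarity product equals $\bar\mu_j(1+\mathcal O(MN/\nu))$. Since $\sqrt m\,MN/\nu\to0$, it lies in $\mathcal B(\bar\mu_j,\beta)$ for large $N$.

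*The determinant.* Compare (1) at $\bar z^0$ and $\bar z^M$. The slacks of the bounds contribute $\mathcal O(\nu N)$ to the logarithm of the ratio. All slacks and multipliers have logarithms of modulus $\mathcal O(M\log N)$. The remaining $M+1$ slacks and the condensed matrix, which has order $N+1$, thus contribute $\mathcal O(M^2\log N)=o(m)$. By Lemma 2, passing to the exact trajectory costs $\mathcal O(m)$. Hence $\Phi\le Cm$.

*The rank.* Take a sequence as in Definition 3 with $\tau=1/4$, and let $B_j$ be its matrix at $\bar\mu_j$. By Lemma 2 and (5), $\|E(\bar z^j,B_j)\|\le1/3$. By (4),

$$p\in\mathcal N,\quad B_jp=B_lp\quad\Longrightarrow\quad\|F'(\bar z^j)p\|\le2\|F'(\bar z^l)p\|.\tag{13}$$

Let $\mathcal V_i$ consist of the directions that change only the multipliers of the copies of $y_i\ge0$ and keep their sum fixed. These are mutually orthogonal subspaces of $\mathcal N$, each of dimension $\nu-1$. On their sum $\mathcal V$, the matrix $F'(\bar z^j)$ multiplies the component in $\mathcal V_i$ by $y_i^j$ and moves it to the third block.

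Fix $l\in\{0,N,\dots,M-N\}$. Let $\rho$ be the sum of the ranks of the updates that lead from $B_l$ to $B_{l+N}$. Their common kernel $\mathcal V'$ in $\mathcal V$ has codimension at most $\rho$. Form an orthonormal basis of $\mathcal V$ from bases of the $\mathcal V_i$. The squared distances of its vectors to $\mathcal V'$ sum to at most $\rho$.

At least $m/2$ basis vectors belong to spaces $\mathcal V_i$ with $|i-l|_N\ge\sqrt N$, for which $h(i-l)\le2$. One of them is therefore within $\omega=\sqrt{2\rho/m}$ of some $p\in\mathcal V'$. For its index $i$, choose $j\equiv i\pmod N$ with $l\le j\le l+N$. Then

$$\|F'(\bar z^l)p\|\le\exp(4-\alpha l)\big(\exp(-2)+\omega\big),\qquad\|F'(\bar z^j)p\|\ge\exp(4-\alpha j)(1-\omega).$$

Since $\exp(\alpha N)\le2$, (13) gives $1-\omega\le4(\exp(-2)+\omega)$. Thus $\omega\ge1/11$ and $\rho\ge m/242$. There are $\lceil\log^2N\rceil$ choices of $l$, and $\log m\le10\log N$. ∎

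The last example shows that the factor $m$ in Proposition 2 is necessary. It is strictly convex and has a nonsingular limiting Jacobian.

**Proposition 3.** *Let $m$ be even. Minimize $x^2/2$ over $x\in\mathbb R$, subject to $m/2$ copies of each of $x\ge-1$ and $-x\ge-1$. Then*

$$\Phi=\log\frac{1+m\mu_0}{1+m\mu_K},\qquad R^*(\eta)\le m+C\Phi,\qquad R^*_{\rm str}(1/4)\ge\frac{m\Phi}4.$$

*In particular, $R^*_{\rm str}(2\eta)\ge mR^*(2\eta)/C$ when $\Phi\ge m$.*

*Proof.* Here $A$ is a column $a$ of signs, and $z^\mu=(0,\mu e,e)$. The value of $\Phi$ follows from (1). Since $Z_s=aZ_x$, any two of the matrices $T(z^\mu)=Z_\lambda+\mu Z_s$ differ by rank at most one. Start from $\hat B=T(z^{\mu_0})$, and reset $\hat B$ to $T(z^{\mu_k})$ whenever the relative error exceeds $\eta$. Lemma 4 gives $R^*(\eta)\le m+C\Phi$.

The vector $p=(1,a/m,a)$ lies in $\mathcal N$, and $F'(z^{\mu_k})p=(0,0,\omega_ka)$ with $\omega_k=1/m+\mu_k$. For $B=F'(\bar z)$ we have $Bp=(0,0,\bar\omega\cdot a)$, where $\bar\omega=\bar s/m+\bar\lambda$. If $\|E(z^{\mu_k},B)\|\le1/4$, then (4) gives $\|\bar\omega-\omega_ke\|\le\omega_k\sqrt m/3$. Hence at least $3m/4$ components of $\bar\omega$ lie in $[\omega_k/3,5\omega_k/3]$.

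Each time $\omega_k$ has fallen by a factor greater than $5$, at least $m/2$ pairs $(\bar\lambda_i,\bar s_i)$ must therefore have changed. The rank of a difference of structured matrices equals the number of changed pairs, because its nonzero rows have disjoint supports. As $\log(5/\sigma)<2$, there are at least $\Phi/2-1$ disjoint stretches of this kind. The total is at least $m+\frac m2(\Phi/2-1)\ge m\Phi/4$. ∎

## 6 Conclusion

The determinant of the unreduced Jacobian is monotone in absolute value along the barrier trajectory of a convex quadratic program. Its values at the two endpoints determine the total rank needed to keep a modified Jacobian accurate, up to a factor whose worst-case order is $\log^2m$. A greedy rank-one method attains the upper bound. Preserving the nonzero pattern costs a factor of order $m$ in the worst case.

The lower bounds concern methods that keep the unreduced Jacobian accurate for all feasible right-hand sides. They charge for every change of that matrix, including row scalings that would leave the reduced matrix unchanged. They do not cover weighted trajectories, or weak preconditioners combined with inner iterations. We do not know whether a similar endpoint formula holds when row scalings are free.

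## Appendix: Proof of Theorem 2

The first inequality of (9) is Proposition 1. For the second, Lemmas 2 and 5 and (5) give $\|E(z^{\mu_k},B^k)\|\le\eta+4\beta(1+\eta)\le2\eta$.

Below we use the standard bounds $|\langle X,Y\rangle|\le\|X\|\|Y\|_*$, $\|XY\|_*\le\|X\|_F\|Y\|_F$, $\|X\|_*\le\|X\|\operatorname{rank}X$ and $\|X\|_F^2\le\|X\|^2\operatorname{rank}X$. They imply

$$\big|\|X\|_F^2-\|Y\|_F^2\big|=|\langle X+Y,X-Y\rangle|\le(\|X\|+\|Y\|)^2\operatorname{rank}(X-Y).\tag{14}$$

### The bound $r\le Cm\log(\mu_0/\mu_K)$

Initially $E=0$. Before step 1 we have $\|E\|_F\le\eta\sqrt m$, and step 1 changes $E$ by at most $\eta/5$ in that norm. It thus raises $\|E\|_F^2$ by at most $\eta^2\sqrt m$. By Lemma 5, $r\le9\sqrt m\,K\le9\beta^{-1}m\log(\mu_0/\mu_K)$.

### The bound $r\le C\Phi\log^2m$

Let $k_0=0$, and let $k_1<\dots<k_N$ be the iterations that contain corrections. We may assume $N\ge1$. Write

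$$E_j=E(z^{k_j},B^{k_j}),\qquad X_j=I-E_j,\qquad Y_j=E_jX_j^T.$$

For $i<j$, let $J_{ij}=T(z^{k_j})T(z^{k_i})^{-1}$ and $\Phi_{ij}=\Phi(\mu_{k_i},\mu_{k_j})$. Let $r_{ij}$ be the number of corrections in iterations $k_i+1,\dots,k_j$. Both $\Phi_{ij}$ and $r_{ij}$ are additive.

By Lemmas 4 and 5, $\Phi_{j,j+1}\ge\eta^2/200$. Hence $N\le C\Phi$. The term $9\beta$ in Lemma 4 can also be absorbed, which gives

$$I-J_{ij}=G_{ij}+L_{ij},\qquad\|G_{ij}\|\le4,\quad\|G_{ij}\|_F\le6\sqrt{\Phi_{ij}},\quad\operatorname{rank}L_{ij}\le4\Phi_{ij}.\tag{15}$$

Put $\Xi_{ij}=\langle Y_i,G_{ij}\rangle$.

*Step 1: reduction to a sum.* By (5), the error just before the corrections of iteration $k_{j+1}$ is $E_j+(G_{j,j+1}+L_{j,j+1})X_j$. It has norm at most $1.2\eta$. It differs by rank at most $4\Phi_{j,j+1}$ from $E_j+G_{j,j+1}X_j$, which has norm at most $C$. By (14), (15) and Lemma 5,

$$\|E_{j+1}\|_F^2+\frac{\eta^2}9r_{j,j+1}\le\|E_j+G_{j,j+1}X_j\|_F^2+C\Phi_{j,j+1}\le\|E_j\|_F^2+2\Xi_{j,j+1}+C\Phi_{j,j+1}.$$

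Since $E_0=0$, summation gives

$$r\le C\Big|\sum_{j=0}^{N-1}\Xi_{j,j+1}\Big|+C\Phi.\tag{16}$$

*Step 2: the terms are nearly additive.* Let $i<j<l$. The matrix

$$X_j-J_{ij}X_i=T(z^{k_j})\big((\hat B^{k_j})^{-1}-(\hat B^{k_i})^{-1}\big)$$

has rank at most $r_{ij}$. Hence $X_j-(I-G_{ij})X_i$ has rank at most $r_{ij}+4\Phi_{ij}$, and its norm is at most $C$. With (15) this gives

$$\|Y_j-Y_i\|_F\le C\|X_j-X_i\|_F\le C\sqrt{r_{ij}+\Phi_{ij}}.\tag{17}$$

Next, $J_{il}=J_{jl}J_{ij}$. Therefore $(I-G_{il})-(I-G_{jl})(I-G_{ij})$ has rank at most $8\Phi_{il}$, and its norm is at most $C$. It follows that

$$\|G_{ij}+G_{jl}-G_{il}\|_*\le\|G_{jl}\|_F\|G_{ij}\|_F+C\Phi_{il}\le C\Phi_{il}.\tag{18}$$

We have the identity

$$\Xi_{ij}+\Xi_{jl}-\Xi_{il}=\langle Y_j-Y_i,G_{jl}\rangle+\langle Y_i,G_{ij}+G_{jl}-G_{il}\rangle.$$

By (15), (17) and (18),

$$|\Xi_{ij}+\Xi_{jl}-\Xi_{il}|\le C\sqrt{\Phi_{il}(r_{il}+\Phi_{il})}.\tag{19}$$

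*Step 3: removal of points.* This step follows Young [19]. Consider a partition $0=j_0<\dots<j_p=N$ with $p\ge2$, and the sum of $\Xi$ over its $p$ intervals. Removing an interior point changes this sum by at most the right-hand side of (19), where $i$ and $l$ are the neighbors of that point. Each interval is adjacent to at most two interior points. By the Cauchy–Schwarz inequality, the $p-1$ bounds therefore add up to at most $C\sqrt{\Phi(r+\Phi)}$. Some point can thus be removed at a cost of at most $C\sqrt{\Phi(r+\Phi)}/(p-1)$.

Start with $p=N$, and remove points until $p_0=\lceil N/m\rceil$ intervals remain. Since $\sum_{p=p_0+1}^N1/(p-1)\le1+\log m$, the total cost is at most $C\log m\,\sqrt{\Phi(r+\Phi)}$.

The first remaining term is zero, because $Y_0=0$. There are at most $N/m$ others. Each satisfies $|\Xi_{ij}|\le m\|Y_i\|\|G_{ij}\|\le Cm$, so together they contribute at most $CN\le C\Phi$. From (16) we obtain

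$$r+\Phi\le C\log m\,\sqrt{\Phi(r+\Phi)},$$

and hence $r\le C\Phi\log^2m$.

### The bound (10)

Let $B_*^0,\dots,B_*^K$ attain $R^*(\eta/16)=m+r_*$. We track

$$D=I-\hat B_*\hat B^{-1},$$

where $B_*$ and $B$ are the current matrices of the two sequences. The matrix $D$ does not depend on the iterate. In iteration $k$ we first replace $B_*^{k-1}$ by $B_*^k$, and then perform the corrections of Algorithm 1.

By Lemma 2 and (5), $X_*=I-E(z^k,B_*^k)$ satisfies $\|I-X_*\|\le\eta/9$. Hence $\|I-X_*^{-1}\|\le\eta/8$. After the replacement,

$$D=(I-X_*^{-1})+X_*^{-1}E.\tag{20}$$

By Lemma 5, $\|D\|\le1.5\eta$ throughout the process. Initially $E=0$, so $\|D\|_F^2\le m\eta^2/64$. By (14), the replacements raise $\|D\|_F^2$ by at most $9\eta^2r_*$ in total.

Consider a correction along $q$. By (20), it leaves $D$ unchanged on the orthogonal complement of $q$. Before the correction,

$$\|Dq\|\ge\frac{\eta/3}{1+\eta/9}-\frac\eta8\ge\frac\eta5,$$

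and afterwards $\|Dq\|\le\eta/8$. Each correction therefore lowers $\|D\|_F^2$ by at least $\eta^2/50$. It follows that $r\le m+450r_*$, which gives (10). ∎
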